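# EXACT MINIMAX RISK OF LINEAR DISCRIMINANT ANALYSIS WITH SPARSE AND DENSE SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SD-LDA method of Wang, Ren and Mai estimates discriminant directions that are sums of sparse and dense signals. Its known error bound, $\sqrt{p\log p/n}$, is uninformative when $p>n$. We work under the same assumptions, with $s$ sparse signals, a dense signal of norm at most $R$, and an unknown covariance matrix with condition number at most $\kappa$. We first show that SD-LDA attains the minimax rate in every dimension, and that it satisfies an oracle inequality whose leading constant $(\kappa+1)/(2\sqrt\kappa)$ is the best possible. We then find the exact asymptotic minimax risk when the dense signal dominates the error. For $p\gg n$, it is $R^2\coth^2(d\omega)$, where $\cosh\omega=(\kappa+1)/(\kappa-1)$ and the integer $d$ is determined by $(p/n)^{d-1}\ll nR^2/\{s\log(ep/s)\}\ll(p/n)^d$. The risk thus has infinitely many phase transitions. A polynomial-time correction of SD-LDA comes arbitrarily close to it in each phase.

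*Key words and phrases:* Chebyshev polynomial, linear discriminant analysis, minimax risk, oracle inequality, phase transition.

## 1. Introduction

High-dimensional linear discriminant analysis (LDA) is well understood when the discriminant directions are sparse. Cai and Liu (2011) and Mai et al. (2019), among others, estimate these directions directly. Cai and Zhang (2019) establish the minimax rate $\sqrt{s\log p/n}$ for directions with $s$ nonzero entries.

Exact sparsity, however, excludes data in which many variables have small effects. For such data, Wang et al. (2025) proposed SD-LDA, which carries the lava estimator of Chernozhukov et al. (2017) over to classification. Their Theorem 1 bounds its $\ell_2$ error by a multiple of $\sqrt{p\log p/n}$. This bound does not involve the sparse or the dense signal, and it gives consistency only if $p\log p=o(n)$. They suggested that the restriction might be technical and left a finer analysis open.

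We give such an analysis, with matching lower bounds. First, for the original estimator, we remove the logarithm and prove an oracle inequality that holds for every $p$. Second, we show that the resulting rate is minimax. Third, we determine the exact minimax constant when the dense signal dominates the error. A dense signal that is too diffuse to be estimated still obscures the sparse signals through the unknown correlations. The part of this effect that can be removed increases with the sample size in discrete steps, and we find the location and the height of every step.

Several ideas come from earlier work. Bellec et al. (2018) obtain the factor $\log(ep/s)$, and sharp oracle inequalities in prediction loss, for the regression Lasso. The closest work in method is Kong and Valiant (2018), who approximate an inverse covariance matrix by polynomials to estimate a noise variance when $n\ll p$, and who also prove lower bounds. Sankaranarayanan et al. (2025) apply Chebyshev expansions to one regression coefficient. Bradic et al. (2022) and Lu (2026) study the limits of inference on linear functionals in dense regression with unknown covariance. These four papers concern scalar targets. To our knowledge, exact constants for estimating a whole sparse+dense vector under unknown covariance have not been obtained before. Our lower bound embeds the classical worst-case spectrum for Krylov methods (Greenbaum, 1979) in a chain of hidden factors. We show that information decays along this chain, in the spirit of Helffer and Sjöstrand (1994) and Polyanskiy and Wu (2020).

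Section 2 describes the model and the estimators. Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Methodology

### 2.1 Background

We observe $n$ independent copies of $(Y,X)\in\{1,\dots,K\}\times\mathbb R^p$, where

$$X\mid Y=k\sim N(\mu_k,\Sigma),\qquad \Pr(Y=k)=\pi_k. \tag{2.1}$$

Put $q=K-1$ and $D=(\mu_2-\mu_1,\dots,\mu_K-\mu_1)$. The target is the $p\times q$ matrix of discriminant directions

$$\Theta^*=(\theta_2^*,\dots,\theta_K^*)=\Sigma^{-1}D .$$

Let $\hat D$ contain the differences of the sample class means, and let $\hat\Sigma$ be the pooled sample covariance matrix with divisor $n-K$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The operator norm is $\|\cdot\|_{\rm op}$, the largest absolute entry is $\|\cdot\|_{\max}$, and the sum of the row norms is $\|\cdot\|_{2,1}$.

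### 2.2 The "Sparse+Dense" Assumption

For $0\le s\le p$, let $S$ index the $s$ rows of $\Theta^*$ with the largest norms. Write

$$\Theta^*=\Delta^*+B^*,\qquad R_s=\|B^*\|, \tag{2.2}$$

where the sparse signal $\Delta^*$ retains the rows in $S$ and the dense signal $B^*$ retains the others. Then $R_s\le R$ if and only if $\Theta^*$ is the sum of a matrix with at most $s$ nonzero rows and a matrix of norm at most $R$. The number $R_s$ is identifiable even though such a decomposition is not. No sparsity is imposed on $B^*$, $\Sigma$ or $\Sigma^{-1}$.

### 2.3 Estimation

The SD-LDA estimator $\hat\Theta$ of Wang et al. (2025) minimizes

$$Q(\Theta)=\tfrac12\langle\Theta,\hat\Sigma\Theta\rangle-\langle\hat D,\Theta\rangle+\min_{\Delta+B=\Theta}\{\lambda_1\|\Delta\|_{2,1}+\lambda_2\|B\|^2\}. \tag{2.3}$$

One might expect a dense signal that cannot be estimated to contribute just $R_s$ to the error. The next example suggests that it can contribute more.

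**Example 1.** Let $K=2$, and let $f$ be a diffuse unit vector orthogonal to the first coordinate vector $e_1$. Let $\Sigma$ act on the basis $(e_1,f)$ as

$$\begin{pmatrix}1.8&-2.4\\-2.4&8.2\end{pmatrix},$$

which has eigenvalues 1 and 9, and as the identity elsewhere. If $\mu_2-\mu_1=5Rf$, then $\theta_2^*=R(\tfrac43e_1+f)$. The first variable has a large coefficient but no mean difference. Its role is visible only through its correlation with $f^\top X$. An estimator that misses both components has error $5R/3$, although $R_1=R$.

### 2.4 Algorithm

We next define a correction of SD-LDA that recovers part of such hidden signals. Suppose that the spectrum of $\Sigma$ lies in $[1/U,u]$ and that $\|\Theta^*\|\le b$. Let $\Pi$ be the projection onto $\{\Theta:\|\Theta\|\le b\}$, and let ${\rm soft}_\tau(x)={\rm sign}(x)(|x|-\tau)_+$ act entrywise. Fix integers $d,m\ge1$, and define the Chebyshev nodes

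$$x_i=\frac{u+U^{-1}}2-\frac{u-U^{-1}}2\cos\frac{(2i-1)\pi}{2d},\qquad i=1,\dots,d.$$

Their reciprocals are the classical step sizes for Richardson's iteration (Young, 1953). Split the data into $dm+1$ folds of size $\lfloor n/(dm+1)\rfloor$.

1. Compute SD-LDA on the first fold, and set $\Theta=\Pi\hat\Theta$.
2. For $i=1,\dots,d$, compute $(\hat D,\hat\Sigma)$ from an unused fold and replace $\Theta$ by $\Theta+(\hat D-\hat\Sigma\Theta)/x_i$.
3. Replace $\Theta$ by $\Pi\,{\rm soft}_\tau(\Theta)$.

Run Steps 2 and 3 a total of $m$ times, and call the output $\tilde\Theta_{d,m}$. Any estimator is set to zero on samples where it is undefined. The effect of thresholding is described by the following lemma.

**Lemma 1.** *For any $p\times q$ matrices $H$ and $\nu$ with $\|\nu\|_{\max}\le\tau$,*

$$\|{\rm soft}_\tau(\Theta^*+H+\nu)-\Theta^*\|\le(R_s^2+\|H\|^2)^{1/2}+2\tau\sqrt{sq}. \tag{2.4}$$

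A larger $d$ reduces the bias $H$ left by Step 2, but it increases the noise $\nu$. This trade-off produces the phase transitions below.

## 3. Theory

We use the three assumptions of Wang et al. (2025).

(A1) $\|\Sigma\|_{\rm op}\le u$ and $\|\Sigma^{-1}\|_{\rm op}\le U$.

(A2) $\max_k\|\mu_k-\mu_1\|\le w_1$.

(A3) $0<c_2<\pi_k<c_1<1$ for all $k$.

We take $w_1>0$ and $\kappa=uU>1$. Assumptions (A1) and (A2) allow the choice $b=\sqrt q\,Uw_1$, and (A3) bounds $K$. Unless stated otherwise, positive constants $c,C,C_0$ depend only on the constants in (A1)–(A3). We write $A\ll B$ for $A=o(B)$, and $A\asymp B$ if $A/B$ lies between two positive constants.

Define $\omega>0$ by $\cosh\omega=(\kappa+1)/(\kappa-1)$, and put

$$\varepsilon_d=\frac1{\cosh(d\omega)},\qquad \gamma_d=\coth(d\omega)=\frac1{\sqrt{1-\varepsilon_d^2}},\qquad \psi_d=\frac{s\log(ep/s)}n\Big(1+\frac pn\Big)^d .$$

The sequence $\gamma_d$ decreases from $\gamma_1=(\kappa+1)/(2\sqrt\kappa)$ to one. Our first theorem concerns SD-LDA itself.

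**Theorem 1.** *Assume (A1)–(A3), and let $1\le t\le cn$. Each of the following holds with probability at least $1-Ce^{-t}$.*

*(a) If $p\le cn$, then for all $\lambda_1,\lambda_2>0$,*

$$\|\hat\Theta-\Theta^*\|\le C\Big\{\sqrt{\frac{p+t}n}+\min_{0\le s\le p}(\lambda_1\sqrt s+\lambda_2R_s)\Big\}. \tag{3.1}$$

*(b) Let $p$ be arbitrary and $1\le s\le p$. If $\lambda_1\ge C_0\sqrt{\log(ep/s)/n}$ and $\lambda_1\sqrt{s+p/\lambda_2}\le c$, then (2.3) has a minimizer, and every minimizer satisfies*

$$\|\hat\Theta-\Theta^*\|\le\frac{\kappa+1}{2\sqrt\kappa}R_s+C\Big\{\lambda_1\sqrt{s+\frac p{\lambda_2}}+\sqrt{\frac tn}\Big\}. \tag{3.2}$$

Under the tuning of Wang et al. (2025), part (a) with $s=0$ and $t=p$ gives the rate $\sqrt{p/n}$ in place of $\sqrt{p\log p/n}$. The failure probability also falls from $O(p^{-1})$ to $O(e^{-p})$. In part (b), the smallest admissible $\lambda_1$ and any $\lambda_2\ge p/s$ give the error $\gamma_1R_s+O_P(\sqrt{\psi_0})$. Hence $\log p$ may be almost as large as $n/s$.

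The next theorem lowers the leading constant at the cost of a larger remainder.

**Theorem 2.** *Assume (A1)–(A3), let $1\le s\le p$, and fix $d,m\ge1$. Take $\lambda_1=C_1\sqrt{\psi_0/s}$, $\lambda_2=p/s$ and $\tau=C_1\sqrt{\psi_{d-1}/s}$, with $C_1$ a sufficiently large constant. Then*

$$\big(\mathbb E\|\tilde\Theta_{d,m}-\Theta^*\|^2\big)^{1/2}\le(\gamma_d+\gamma_1\varepsilon_d^m)R_s+C\sqrt{\psi_{d-1}}. \tag{3.3}$$

*Here $C_1$ may also depend on $d$ and $m$, and $C$ on $d$, $m$ and $C_1$.*

We now compare these bounds with all estimators. Fix $K$ and class probabilities satisfying (A3). For $1\le s\le p$, let $\mathcal P(s,R)$ be the set of models (2.1) that satisfy (A1), (A2) and $R_s\le R$. Define

$$\mathcal M=\inf_{\bar\Theta}\sup_{\mathcal P(s,R)}\mathbb E\|\bar\Theta-\Theta^*\|^2,\qquad v=\frac{Up}n\sum_{k=2}^K\Big(\frac1{\pi_1}+\frac1{\pi_k}+Uw_1^2\Big),$$

where the infimum is over all estimators. In asymptotic statements, $n\to\infty$ and $(p,s,R)$ may vary with $n$.

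**Theorem 3.** *(a) For all $n,p,s$ and $R$,*

$$\mathcal M\asymp\min\Big\{1,\ \frac{s\log(ep/s)}n+\min\Big(R^2,\frac pn\Big)\Big\}. \tag{3.4}$$

*(b) Fix $d\ge1$. If $R\le w_1/(u\kappa)$ and $\psi_{d-1}\ll R^2\ll\psi_d$, then*

$$\mathcal M=\{1+o(1)\}\coth^2(d\omega)\,R^2. \tag{3.5}$$

*(c) If $\min(R^2,p/n)\to0$, and $\psi_d\ll\min(R^2,p/n)$ for every fixed $d$, then*

$$\mathcal M=\{1+o(1)\}\frac{R^2v}{R^2+v}. \tag{3.6}$$

Part (a) settles the question of dimensionality. Under (A1)–(A3) alone, uniform consistency is possible exactly when $p/n\to0$. Over $\mathcal P(s,R)$, it is possible exactly when $\psi_0+\min(R^2,p/n)\to0$. By Theorem 1, the projected estimator $\Pi\hat\Theta$ attains (3.4) when suitably tuned.

Part (b) is our main result. In the phase $d=1$, projected SD-LDA is asymptotically minimax including the constant, so no estimator can improve the factor $\gamma_1$ in (3.2). In phase $d$, the risk of $\tilde\Theta_{d,m}$ approaches (3.5) as $m$ increases, without knowledge of $R$. Consecutive phases share their endpoints, so no logarithmic gap separates them.

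The factor $\gamma_d^2$ is due entirely to the unknown covariance matrix. If $\Sigma$ were known, Lemma 1 and Lemma S1 would give the error $R+O_P(\sqrt{\psi_0})$ for a thresholded $\Sigma^{-1}\hat D$. Part (c) shows that, beyond all the transitions, the risk takes the form found by Pinsker (1980) for Gaussian means.

**Example 2.** Fix $s$ and $0<R\le w_1/(u\kappa)$, and let $p\asymp n^\alpha$ with $\alpha>1$. Then (3.5) holds with $d=\lceil1/(\alpha-1)\rceil$, so the limiting risk jumps at $\alpha=2,3/2,4/3,\dots$. For $\kappa=9$, we have $\gamma_d=(4^d+1)/(4^d-1)$, which gives the following limits.

| Growth exponent | $\alpha\ge2$ | $3/2\le\alpha<2$ | $4/3\le\alpha<3/2$ |
|---|---|---|---|
| $\lim\mathcal M/R^2$ | $(5/3)^2$ | $(17/15)^2$ | $(65/63)^2$ |

The first entry agrees with Example 1.

## 4. Discussion

We have found the minimax rate for sparse+dense LDA in all dimensions, and the exact risk when the dense signal dominates. After passing to subsequences, parts (b) and (c) of Theorem 3 cover every sequence with $\psi_0\ll\min(R^2,p/n)\to0$, except at the transitions $R^2\asymp\psi_d$. We have not determined the constant at those transitions, when the sparse term is not negligible, or when $p\asymp n$ and $R\asymp1$.

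The results also clarify the role of the ridge penalty. When $R^2\ll p/n$, no procedure recovers the dense signal in the worst case, and it is appropriate to shrink it heavily, as in Theorem 1(b). When $R^2\asymp p/n\to0$, the estimator that attains (3.6) combines thresholding with an intermediate amount of linear shrinkage. Our tuning uses $s$ and the constants in (A1)–(A3), and the choice of ridge shrinkage also uses $R$. Adaptation that preserves the exact constants remains open.

## Supplementary Materials

Replacing $X$ by $\sqrt U X$ divides $\Theta^*$ and $R$ by $\sqrt U$, multiplies $w_1$ by $\sqrt U$, and rescales the tuning parameters by constants. We therefore assume throughout that $U=1$, so that $I\preceq\Sigma\preceq\kappa I$.

### S1. Preliminaries

Besides Gaussian concentration for Lipschitz functions, we use three known facts. In the first two, $Z$ is an $N\times k$ matrix with independent standard normal entries.

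(F1) If $k\le N$, then with probability at least $1-2e^{-t}$ all singular values of $Z$ are within $\sqrt k+\sqrt{2t}$ of $\sqrt N$ (Davidson and Szarek, 2001).

(F2) For bounded $\mathcal T\subset\mathbb R^k$ and $g\sim N(0,I_k)$, with probability at least $1-e^{-t}$,

$$\sup_{x\in\mathcal T}\big|\|Zx\|-\sqrt N\|x\|\big|\le C\Big(\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle+\sqrt t\sup_{x\in\mathcal T}\|x\|\Big)$$

(Liaw et al., 2017, Theorem 1.4).

(F3) If a probability density on a convex body is proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succeq I/2$, then ${\rm Var}(f)\le2\mathbb E\|\nabla f\|^2$ (Brascamp and Lieb, 1976). In particular, $|{\rm Cov}(f,g)|\le2\,{\rm Lip}(f)\,{\rm Lip}(g)$.

For the upper bounds, we condition on labels for which every class makes up a fraction at least $c_2/2$ of the sample, or of each fold. The remaining labels have probability at most $Ce^{-cn}$. Define

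$$\xi(\Theta)=\hat D-D-(\hat\Sigma-\Sigma)\Theta .$$

**Lemma S1.** *Let $1\le s\le p$ and $1\le t\le n$, and put $\sigma=\sqrt{\log(ep/s)/n}$ and $\eta=\sqrt{(s+t)/n}$. Fix $\Theta$ and a $p\times p$ matrix $A$ with $\|A\|_{\rm op}\le1$. With probability at least $1-Ce^{-t}$, we can write $A\xi(\Theta)=\xi'+\xi''$, where*

$$\|\xi'\|_{\max}\le C(1+\|\Theta\|)\sigma,\qquad\|\xi''\|\le C(1+\|\Theta\|)\eta, \tag{S.1}$$

*and every $p\times q$ matrix $E$ satisfies*

$$\langle E,\hat\Sigma E\rangle\ge\langle E,\Sigma E\rangle-C\|E\|(\sigma\|E\|_{2,1}+\eta\|E\|). \tag{S.2}$$

*Proof.* Let $g\sim N(0,I_p)$. Split $A\Sigma^{1/2}g=g'+g''$, where $g''$ is its soft-thresholded version at level $\sqrt{2\kappa\log(ep/s)}$. Then $\|g'\|_{\max}$ is at most this level. Each coordinate of $A\Sigma^{1/2}g$ has variance at most $\kappa$, so integrating the Gaussian tail gives $\mathbb E\|g''\|^2\le Cs$. Since $\|g''\|$ is $\sqrt\kappa$-Lipschitz in $g$, it is at most $C\sqrt{s+t}$ with probability at least $1-e^{-t}$. This gives the required splitting for each column of $A(\hat D-D)$, which is distributed as an $O(n^{-1/2})$ multiple of $A\Sigma^{1/2}g$.

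Next, write $\hat\Sigma=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}/n'$, where $n'=n-K$ and $Z$ is standard Gaussian. For a unit vector $x$,

$$\Big(\frac{Z^\top Z}{n'}-I\Big)x\overset{d}{=}\frac{\|Zx\|}{n'}g+\Big(\frac{\|Zx\|^2}{n'}-1-\frac{\|Zx\|}{n'}x^\top g\Big)x,$$

with $g$ independent of $Zx$. With probability at least $1-Ce^{-t}$, the coefficient of $g$ is at most $C/\sqrt n$, and that of $x$ is at most $C\sqrt{t/n}$ in absolute value. Apply this to the normalized nonzero columns of $\Sigma^{1/2}\Theta$ and multiply by $A\Sigma^{1/2}$. A union bound proves (S.1).

For (S.2), apply (F2) to $\mathcal T=\Sigma^{1/2}\{x:\sigma\|x\|_1+\eta\|x\|\le1\}$. The splitting above, with $A=I$, bounds the expected supremum by $C\sqrt n$. Also $\sqrt t\sup_{\mathcal T}\|x\|\le\sqrt{\kappa n}$. By homogeneity,

$$\|\hat\Sigma^{1/2}x\|\ge\|\Sigma^{1/2}x\|-C(\sigma\|x\|_1+\eta\|x\|)\quad\text{for all }x.$$

For nonnegative numbers, $a_1\ge a_2-a_3$ implies $a_1^2\ge a_2^2-2a_2a_3$. Using this and summing over the columns of $E$ gives (S.2). ∎

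Taking $s=p$ in (S.1) yields, with the same probability,

$$\|\xi(\Theta)\|\le C(1+\|\Theta\|)\sqrt{(p+t)/n}. \tag{S.3}$$

### S2. Proof of Theorem 1

The penalty in (2.3) is a sum over the rows of $\Theta$ of a convex differentiable function $h$. Its gradient is $\nabla h(x)=\min(2\lambda_2,\lambda_1/\|x\|)x$, so

$$\|\nabla h(x)\|\le\min(\lambda_1,2\lambda_2\|x\|),\qquad\langle\nabla h(x),x\rangle\ge\lambda_1\|x\|-\frac{\lambda_1^2}{8\lambda_2}. \tag{S.4}$$

*Part (a).* For small $c$, inequality (S.2) with $s=p$ gives $\hat\Sigma\succeq I/2$. Strong convexity and (S.4) then give, for every $s$,

$$\|\hat\Theta-\Theta^*\|\le2\|\nabla Q(\Theta^*)\|\le2\{\|\xi(\Theta^*)\|+\lambda_1\sqrt s+2\lambda_2R_s\}.$$

Now use (S.3).

*Part (b).* We have $\hat D-\hat\Sigma\Delta^*=\Sigma B^*+\xi(\Delta^*)$. Apply the first bound of (S.4) to the rows in $S$ and the second to the other rows. For every $E$, this gives

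$$\langle\nabla Q(\Delta^*+E),E\rangle\ge\langle\hat\Sigma E-\Sigma B^*-\xi(\Delta^*),E\rangle+\lambda_1\|E\|_{2,1}-2\lambda_1\sqrt s\|E\|-\frac{p\lambda_1^2}{8\lambda_2}.$$

Put $\rho=\kappa b+2$, and apply Lemma S1 with $\Theta=\Delta^*$ and $A=I$. If $\|E\|\le\rho$ and $C_0$ is large, the term $\lambda_1\|E\|_{2,1}$ absorbs the multiples of $\sigma\|E\|_{2,1}$ that arise from (S.1) and (S.2). Hence

$$\langle\nabla Q(\Delta^*+E),E\rangle\ge\langle\Sigma(E-B^*),E\rangle-\zeta\|E\|-\zeta^2\quad\text{for }\|E\|\le\rho, \tag{S.5}$$

where $\zeta=C(\lambda_1\sqrt{s+p/\lambda_2}+\sqrt{t/n})$. Choose $c$ so small that $\zeta\le1$.

When $\|E\|=\rho$, the right side of (S.5) is at least $\rho^2-\kappa b\rho-\rho-1>0$. By convexity, $Q$ increases along every ray from $\Delta^*$ beyond distance $\rho$. Thus a minimizer exists, and every minimizer lies within that distance.

At a minimizer the left side of (S.5) is zero. With $W=E-B^*=\hat\Theta-\Theta^*$, we obtain

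$$\langle W,\Sigma W\rangle\le R_s\|\Sigma W\|+\zeta(\|W\|+R_s)+\zeta^2 .$$

If $\|W\|\le\max(R_s,\zeta)$, then (3.2) holds. Otherwise the right side is at most $(R_s+3\zeta)\|\Sigma W\|$, because $\|W\|\le\|\Sigma W\|$. Since $(\Sigma-I)(\kappa I-\Sigma)\succeq0$, we also have Kantorovich's inequality

$$(\kappa+1)\langle W,\Sigma W\rangle\ge\|\Sigma W\|^2+\kappa\|W\|^2\ge2\sqrt\kappa\,\|W\|\,\|\Sigma W\|.$$

Together these give $\|W\|\le\gamma_1(R_s+3\zeta)$. ∎

### S3. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* For scalars with $|\nu|\le\tau$, the number ${\rm soft}_\tau(x+\nu)$ lies between $0$ and $x$, and within $2\tau$ of $x$. Consider an entry $\theta$ of $\Theta^*$ and the matching entry $h$ of $H$, and take $x=\theta+h$. The error in this entry lies between $-\theta$ and $h$, so its square is at most $\theta^2+h^2$. Its absolute value is also at most $|h|+2\tau$. Use the first bound outside $S$ and the second on $S$, and apply the triangle inequality. ∎

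*Proof of Theorem 2.* The error never exceeds $2b$, so we may assume that $\psi_{d-1}$ is below a small constant. Fix $1\le t\le cn$. By Theorem 1(b), the error after Step 1 is at most $\gamma_1R_s+C\sqrt{t\psi_0}$ with probability at least $1-Ce^{-t}$.

Let $T_d$ be the Chebyshev polynomial of degree $d$. Comparing roots and values at zero shows that

$$P_d(x):=\prod_{i=1}^d(1-x/x_i)=\varepsilon_dT_d\Big(\frac{\kappa+1-2x}{\kappa-1}\Big).$$

Hence $\|P_d(\Sigma)\|_{\rm op}\le\varepsilon_d$.

Consider a round that starts at $\Theta_0=\Theta^*+W$, where $\|\Theta_0\|\le b$. Let $\Theta_1,\dots,\Theta_d$ be the iterates of Step 2, and let $\xi_i$ be $\xi(\Theta_{i-1})$ computed from the fold used at step $i$. Then $\Theta_i-\Theta^*=(I-\Sigma/x_i)(\Theta_{i-1}-\Theta^*)+\xi_i/x_i$, and therefore

$$\Theta_d=\Theta^*+P_d(\Sigma)W+\sum_{i=1}^dA_i\xi_i,\qquad A_i=x_i^{-1}\prod_{j>i}(I-\Sigma/x_j).$$

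The matrices $A_i$ are nonrandom and bounded in operator norm. Each fold is independent of the preceding iterate, so Lemma S1 applies conditionally. By (S.3) and induction, $\|\Theta_i\|\le C(1+p/n)^{i/2}$. By (S.1), it follows that $\sum_iA_i\xi_i=\nu+\nu''$, where $\|\nu\|_{\max}\le\tau$ if $C_1$ is large, and $\|\nu''\|\le C\sqrt{t\psi_{d-1}}$. These statements hold in all rounds with probability at least $1-Ce^{-t}$.

By Lemma 1 with $H=P_d(\Sigma)W+\nu''$, the error $W^+$ after Step 3 satisfies

$$\|W^+\|\le(R_s^2+\varepsilon_d^2\|W\|^2)^{1/2}+C\sqrt{t\psi_{d-1}} .$$

On $[0,\infty)$, the map $x\mapsto(R_s^2+\varepsilon_d^2x^2)^{1/2}$ is increasing and $\varepsilon_d$-Lipschitz, with fixed point $\gamma_dR_s$. After $m$ rounds, the error is therefore at most $(\gamma_d+\gamma_1\varepsilon_d^m)R_s+C\sqrt{t\psi_{d-1}}$.

Finally, integrate this tail bound over $1\le t\le cn$. The remaining event contributes at most $Ce^{-cn}\le C\psi_{d-1}$ to the mean squared error, which proves (3.3). ∎

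### S4. Lemmas for the Lower Bounds

The first lemma allows priors that are only approximately supported on $\mathcal P(s,R)$.

**Lemma S2.** *Let $\rho=\rho_n>0$. Draw the model parameters and an array $\vartheta$ from a joint prior with $\mathbb E\|\vartheta\|^4=O(\rho^4)$. Suppose that, with prior probability $1-o(1)$, the model belongs to $\mathcal P(s,R)$, $\|\vartheta\|\le C\rho$, and $\vartheta$ is within $o(\rho)$ of a specified submatrix of $\Theta^*$. Then*

$$\sqrt{\mathcal M}\ge\{\mathbb E\|\vartheta-\mathbb E(\vartheta\mid{\rm data})\|^2\}^{1/2}-o(\rho).$$

*Proof.* Given an estimator of $\Theta^*$, project its corresponding submatrix onto the ball of radius $C\rho$. On the stated event, the distance of the result from $\vartheta$ is at most the original error plus $o(\rho)$. By the Cauchy–Schwarz inequality, the complementary event contributes $o(\rho^2)$ to the mean squared distance. No estimator of $\vartheta$ has smaller Bayes risk than the posterior mean. ∎

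The second lemma is a form of the classical sharpness of the Chebyshev bound (Greenbaum, 1979). We index coordinates by $0,\dots,d$.

**Lemma S3.** *Let $1<\ell<\ell'<\kappa$ and $\varepsilon=1/T_d\{(\ell'+\ell)/(\ell'-\ell)\}$. There is a symmetric tridiagonal matrix $J$ of order $d+1$, with spectrum in $[\ell,\ell']$, such that $z=J^{-1}e_d$ satisfies $z_0^2=\varepsilon^2\|z\|^2$.*

*Proof.* The polynomial $P(x)=\varepsilon T_d\{(\ell'+\ell-2x)/(\ell'-\ell)\}$ satisfies $P(0)=1$. It equals $(-1)^i\varepsilon$ at points $\ell=t_0<\dots<t_d=\ell'$. Give $t_i$ a probability proportional to $1/(t_i\prod_{j\ne i}|t_i-t_j|)$, and work in the resulting $L^2$ space. Let $J$ represent multiplication by $x$ in the basis of orthonormal polynomials $e_0=1,e_1,\dots,e_d$. This matrix is symmetric and tridiagonal, with eigenvalues $t_i$.

The function $\chi(t_i)=(-1)^i$ has norm one. If $f$ is a polynomial of degree below $d$, then its divided difference of order $d$ vanishes, which means that $\langle\chi,xf\rangle=0$. Thus $J\chi$ is orthogonal to $e_0,\dots,e_{d-1}$, and $z$ is proportional to $\chi$. Since $1-P=xf$ for such an $f$, we get $\langle\chi,e_0\rangle=\langle\chi,P\rangle=\varepsilon$. ∎

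The third lemma is the main step. Fix a lower bidiagonal matrix $L=(L_{ij})_{0\le i,j\le d}$, and let $y\in\{0,1\}^n$ and $a\in\mathbb R^2$. Take independent random matrices as follows:

- $E_0,\dots,E_d\in\mathbb R^{n\times2}$ and $Z_1,\dots,Z_d\in\mathbb R^{n\times N}$ have independent $N(0,1)$ entries.
- $V_1,\dots,V_d\in\mathbb R^{N\times2}$ have independent $N(0,1/N)$ entries.

For $1\le l\le d$, set

$$F_l=L_{l,l-1}E_{l-1}+L_{ll}E_l+1\{l=d\}\,ya^\top,\qquad X_l=F_lV_l^\top+Z_l. \tag{S.6}$$

Let $\mathbb P_a$ be the law of $(E_0,X_1,\dots,X_d)$.

**Lemma S4.** *Suppose that $n$, $N/n$ and $G$ tend to infinity, $0<\alpha=O(1)$, and $n\alpha^2(n/N)^d=o(\log G)$. Then, uniformly in $y$ and in the event $\mathcal A$,*

$$\mathbb P_{(\alpha,0)}(\mathcal A)\le2\sqrt G\,\mathbb P_{(0,\alpha)}(\mathcal A)+o(1).$$

*Proof. Step 1: reduction to conditional laws.* Condition every $E_l$ to lie in $\mathcal B=\{E:\|E\|\le2\sqrt n\}$. This event has probability tending to one. It therefore suffices to prove the inequality for the conditioned laws, with $\sqrt G$ in place of $2\sqrt G$.

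Swapping the two columns of every $E_l$ and $V_l$ shows that $X=(X_1,\dots,X_d)$ has the same law under both hypotheses. Only the conditional laws of $E_0$ given $X$ can differ.

Put $\eta=\sqrt{n/N}$ and $\mathcal E_l=X_lX_l^\top/N-I$. Whenever $\|a\|\le\alpha$, we have $\|F_l\|\le C\sqrt n$. Given $F_l$, the columns of $X_l$ are independent $N(0,I+F_lF_l^\top/N)$ vectors. By (F1), $\max_l\|\mathcal E_l\|_{\rm op}\le C\eta$ with probability $1-o(1)$. Fix an $X$ with this property.

*Step 2: each likelihood has a small Hessian.* Relative to $F_l=0$, the log-likelihood of $X_l$ at $F_l=F$ is

$$\phi_l(F)=-\frac N2\log\det\Big(I+\frac{F^\top F}N\Big)+\frac12{\rm tr}\Big\{\Big(I+\frac{F^\top F}N\Big)^{-1}F^\top(I+\mathcal E_l)F\Big\}.$$

Expand this in powers of $F^\top F/N$. The quadratic terms without $\mathcal E_l$ cancel, leaving

$$2\phi_l(F)=\sum_{i\ge2}(1-i^{-1})(-N)^{1-i}{\rm tr}\{(F^\top F)^i\}+\sum_{i\ge0}(-N)^{-i}{\rm tr}\{(F^\top F)^iF^\top\mathcal E_lF\}.$$

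A trace monomial of degree $k\ge2$ in $F$ has a Hessian of operator norm at most $k^2\|F\|^{k-2}$, multiplied by $\|\mathcal E_l\|_{\rm op}$ if $\mathcal E_l$ appears. Summing the two series gives

$$\|\nabla^2\phi_l(F)\|_{\rm op}\le C(n/N+\|\mathcal E_l\|_{\rm op})\le C\eta\quad\text{for }\|F\|\le C\sqrt n. \tag{S.7}$$

*Step 3: decay along the chain.* For $t\in[0,1]$, put $a_t=\alpha(t,1-t)^\top$, so that $\|\partial_t(ya_t^\top)\|\le\alpha\sqrt{2n}$. For $x,e\in\mathcal B$, define

$$H_l(x,e,t)=\phi_l(L_{l,l-1}x+L_{ll}e+1\{l=d\}\,ya_t^\top).$$

We integrate out $E_d,\dots,E_1$ in turn. Set $f_{d+1}=0$ and

$$f_l(x,t)=\log\int_{\mathcal B}\exp\{H_l(x,e,t)+f_{l+1}(e,t)-\|e\|^2/2\}\,de .$$

We claim that, uniformly in $x$ and $t$, for $1\le l\le d$,

$$\|\nabla_x^2f_l\|_{\rm op}\le C\eta,\qquad\|\partial_t\nabla_xf_l\|\le C\alpha\sqrt n\,\eta^{d+1-l}. \tag{S.8}$$

The proof is by downward induction on $l$. By (S.7) and the Hessian bound for $f_{l+1}$, the normalized integrand satisfies the condition in (F3) for large $n$. With expectations taken under this density,

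$$\begin{aligned}\nabla_x^2f_l&=\mathbb E\nabla_x^2H_l+{\rm Cov}(\nabla_xH_l),\\ \partial_t\nabla_xf_l&=\mathbb E\,\partial_t\nabla_xH_l+{\rm Cov}(\nabla_xH_l,\ \partial_tH_l+\partial_tf_{l+1}).\end{aligned}$$

By (S.7), the inner product of $\nabla_xH_l$ with any unit direction is $C\eta$-Lipschitz in $e$. Hence (F3) bounds the first line by $C\eta+C\eta^2$ in operator norm.

Now consider the second line. If $l=d$, both $\|\partial_t\nabla_xH_d\|$ and the Lipschitz constant of $\partial_tH_d$ in $e$ are at most $C\alpha\sqrt n\,\eta$. With (F3), this gives the claim. If $l<d$, then $H_l$ does not depend on $t$, and (F3) gives

$$\|\partial_t\nabla_xf_l\|\le C\eta\sup_{e\in\mathcal B}\|\partial_t\nabla_ef_{l+1}(e,t)\|.$$

This proves (S.8).

*Step 4: comparison of the conditional laws.* Under $a_t$, the law $\nu_t$ of $E_0$ given $X$ has density proportional to $\exp\{f_1(x,t)-\|x\|^2/2\}$ on $\mathcal B$. By (S.8), the function $g=\log(d\nu_1/d\nu_0)$ is Lipschitz with constant $\Lambda=C\alpha\sqrt n\,\eta^d$. By assumption, $\Lambda^2=o(\log G)$.

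For $0\le r\le1$, the probability measure proportional to $e^{rg}d\nu_0$ satisfies the condition in (F3), again by (S.8). The mean of $g$ under this measure is nonpositive at $r=0$, by Jensen's inequality. Its derivative in $r$ is the variance of $g$, which is at most $2\Lambda^2$. Thus, under $\nu_1$, both the mean and the variance of $g$ are at most $2\Lambda^2$.

Chebyshev's inequality now gives $\nu_1(g>\tfrac12\log G)=o(1)$. Consequently, $\nu_1(\cdot)\le\sqrt G\,\nu_0(\cdot)+o(1)$. Integrating over the common law of $X$ completes the proof. ∎

### S5. Proof of Theorem 3

**Part (a).** The zero estimator has risk at most $b^2$. Theorem 2 with $d=m=1$ gives $\mathcal M\le C(R^2+\psi_0)$. If $p\le cn$, then Theorem 1(a) with $\lambda_2=n^{-1/2}$, followed by projection and integration in $t$, gives $\mathcal M\le Cp/n$. These three bounds prove the upper bound.

For the lower bound, take $\Sigma=I$, $\mu_2=\theta$, and all other means zero. The Kullback–Leibler divergence between two such experiments is at most $n\|\theta-\theta'\|^2/2$. For $1\le k\le p$, the sparse Varshamov–Gilbert bound provides at least $\max[2,\exp\{ck\log(ep/k)\}]$ unit vectors that are $k$-sparse and $c$-separated (Rigollet and Tsybakov, 2011). Scale them by a small multiple of $\min\{\rho,\sqrt{k\log(ep/k)/n}\}$. Fano's method (Tsybakov, 2009, Chapter 2) then gives a risk of at least $c\min\{\rho^2,k\log(ep/k)/n\}$.

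Both $(k,\rho)=(s,w_1)$ and $(k,\rho)=(p,\min(R,w_1))$ give submodels of $\mathcal P(s,R)$. The larger of the two resulting bounds has the order in (3.4).

**Part (b).** For the upper bound, apply Theorem 2, let $n\to\infty$, and then let $m\to\infty$. It remains to prove the lower bound. The hypotheses imply $p/n\to\infty$ and $\psi_0\to0$, so $p/s\to\infty$.

*The prior.* Take $J$, $z$ and $\varepsilon$ from Lemma S3, and fix $\varrho\in(0,1)$. Put

$$G=\lfloor\sqrt{p/s}\rfloor,\qquad p_0=sG=o(p),\qquad N=\lfloor(p-p_0)/d\rfloor .$$

Divide the predictors into one block of size $p_0$ and $d$ blocks of size $N$. Any remaining predictors are independent standard normal noise.

Divide the coordinates of $a\in\mathbb R^{p_0}$ into $s$ groups of size $G$. Independently in each group, set one uniformly chosen entry equal to $\alpha>0$ and the others to zero, where

$$(1-\varepsilon^2)\|z\|^2s\alpha^2=\varrho R^2. \tag{S.9}$$

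Independently of $a$, let $V_1,\dots,V_d\in\mathbb R^{N\times p_0}$ have independent $N(0,1/N)$ entries. Put $V={\rm diag}(I_{p_0},V_1,\dots,V_d)$, and define

$$\Sigma=I+V\{(J-I)\otimes I_{p_0}\}V^\top,\qquad\mu_2=V(e_d\otimes a),\qquad\mu_k=0\quad(k\ne2),$$

$$\vartheta=V(z\otimes a)=(z_0a,\ z_1V_1a,\ \dots,\ z_dV_da).$$

*Membership in the class.* By (F1), $\|V^\top V-I\|_{\rm op}=o(1)$ with probability tending to one. Work on this event. Assumption (A1) holds for large $n$ because $1<\ell<\ell'<\kappa$. Since $Jz=e_d$, we have $\|\Sigma\vartheta-\mu_2\|=o(R)$, and so $\|\vartheta-\theta_2^*\|=o(R)$.

By (S.9), deleting the $s$ entries of $\vartheta$ on the support of $a$ leaves a vector of squared norm $\{\varrho+o(1)\}R^2$. Hence $R_s\le R$ for large $n$. Moreover, $\|z\|\ge1/\kappa$ and $\varepsilon\le\varepsilon_1$ give

$$\|a\|\le\kappa\gamma_1R\le(\gamma_1/\kappa)w_1 .$$

Since $\gamma_1<\kappa$ and $\|\mu_2\|=\{1+o(1)\}\|a\|$, Assumption (A2) holds too. Finally, $\mathbb E\|\vartheta\|^4=O(R^4)$, so Lemma S2 applies with $\rho=R$.

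*Representation of the data.* Write $J-I=LL^\top$, where the Cholesky factor $L$ is lower bidiagonal. Let $y\in\{0,1\}^n$ indicate class 2. The first block of the data matrix can be generated as $X_0=L_{00}E_0+Z_0$, with $Z_0$ standard Gaussian. The other blocks are given by (S.6), where $E_l$ and $V_l$ now have $p_0$ columns. We bound the Bayes risk for each block of $\vartheta$.

*The dense blocks.* Reveal $a$ and all the $E_l$, which can only reduce the Bayes risk. The rows of $V_l$ are then independent under the posterior, each with covariance

$$(NI+F_l^\top F_l)^{-1}\succeq N^{-1}I-N^{-2}F_l^\top F_l .$$

Since $\|a\|$ is bounded, $\mathbb E\|F_la\|^2\le Cn\|a\|^2$. The Bayes risk for $V_la$ is therefore at least

$$\|a\|^2-\mathbb E\|F_la\|^2/N=\{1-o(1)\}\|a\|^2 .$$

*The sparse block.* Fix one group. Condition on the labels and on the nonzero locations in all other groups. Let $\mathbb Q_j$ be the law of the data when the location in this group is $j$.

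For $j\ne1$, take columns $j$ and $1$ of this group from each $E_l$ and $V_l$. Together with $Z_1,\dots,Z_d$, they form the experiment of Lemma S4, with parameter $(\alpha,0)$ under $\mathbb Q_j$ and $(0,\alpha)$ under $\mathbb Q_1$. The full data are a function of the observation in that experiment, of $Z_0$, and of the contributions of the other columns. These additional variables are independent of that observation and have the same law under both hypotheses. Also,

$$n\alpha^2(n/N)^d\asymp\frac{R^2}{\psi_d}\log(ep/s)=o(\log G).$$

Lemma S4 thus gives $\mathbb Q_j(\cdot)\le2\sqrt G\,\mathbb Q_1(\cdot)+o(1)$, uniformly in $j$. Any estimator $\hat\jmath$ of the location is correct with probability

$$\frac1G\sum_{j=1}^G\mathbb Q_j(\hat\jmath=j)\le\frac2{\sqrt G}+o(1)=o(1).$$

The same bound holds after the conditioning is removed. Applied to the posterior mode, it shows that the largest posterior probability of a location has expectation $o(1)$. The sum of the squared posterior probabilities is at most this largest probability. Summing over the groups gives $\mathbb E\|\mathbb E(a\mid{\rm data})\|^2=o(s\alpha^2)$. Hence the Bayes risk for $a$ is $\{1-o(1)\}\|a\|^2$.

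*Conclusion.* Adding the blocks and using Lemma S2 and (S.9), we obtain

$$\mathcal M\ge\{1-o(1)\}\|z\|^2\|a\|^2=\{1-o(1)\}\frac{\varrho R^2}{1-\varepsilon^2}.$$

Let $\varrho\uparrow1$, $\ell\downarrow1$ and $\ell'\uparrow\kappa$. Then $\varepsilon\to\varepsilon_d$, which proves (3.5).

**Part (c), upper bound.** The hypothesis $\psi_0\ll p/n$ gives $s=o(p)$, and in particular $p\to\infty$. By passing to subsequences, we may assume that $R^2/v$ converges in $[0,\infty]$. If the limit is zero, Theorem 2 gives $\limsup\mathcal M/R^2\le\gamma_d^2$ for every $d$, which suffices. Otherwise $p/n\to0$, as we assume from now on.

Condition on labels whose class proportions are within $n^{-1/4}$ of the $\pi_k$. Let $n_k$ be the class sizes, and put $\nu=\Sigma^{-1}\xi(\Theta^*)$, which has mean zero. The identity

$${\rm Cov}(\hat\Sigma\theta)=\{(\theta^\top\Sigma\theta)\Sigma+\Sigma\theta\theta^\top\Sigma\}/(n-K)$$

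and the independence of $\hat D$ and $\hat\Sigma$ give

$$\mathbb E\|\nu\|^2=\sum_{k=2}^K\Big\{\Big(\frac1{n_1}+\frac1{n_k}+\frac{\theta_k^{*\top}\Sigma\theta_k^*}{n-K}\Big){\rm tr}(\Sigma^{-1})+\frac{\|\theta_k^*\|^2}{n-K}\Big\}\le\{1+o(1)\}v.$$

Each row $\nu_j$ is a sum of boundedly many centered sample means whose summands have bounded fourth moments. Hence $\mathbb E\|\nu_j\|^4\le C/n^2$.

The estimator $\check\Theta=\hat\Sigma^{-1}\hat D$ satisfies $\check\Theta=\Theta^*+\nu+(\hat\Sigma^{-1}\Sigma-I)\nu$. By (F1), $\|\hat\Sigma^{-1}\Sigma-I\|_{\rm op}=o(1)$ outside an event of probability $o(1/n)$. After a final projection $\Pi$, this event and the excluded labels contribute $o(v)$ to the risk. We may thus replace $\check\Theta$ by $\Theta^*+\nu$ inside any map with a bounded Lipschitz constant, at a cost of $o(\sqrt v)$ in root mean squared error.

If $R^2/v\to\infty$, then $\Pi\check\Theta$ already attains (3.6). If $R^2\asymp v$, put $\varphi=v/(R^2+v)$ and $\tau^2=v/\sqrt{sp}$, so that $s\tau^2=o(v)$ and $n\tau^2\to\infty$. Apply to each row the lava shrinkage map (Chernozhukov et al., 2017)

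$$x\mapsto x-\varphi\min(1,\tau/\|x\|)x .$$

Let $\Theta_j^*$ denote row $j$ of $\Theta^*$. The error in this row is $\nu_j-\varphi r_j(\Theta_j^*+\nu_j)$, where $r_j\in[0,1]$, and $r_j=1$ unless $\|\Theta_j^*+\nu_j\|>\tau$. The rows in $S$ contribute $O(s/n+s\tau^2)=o(v)$ to the risk. For any other row, convexity in $r_j$ bounds the squared error by

$$\|(1-\varphi)\nu_j-\varphi\Theta_j^*\|^2+\|\nu_j\|^2\|\Theta_j^*+\nu_j\|^2/\tau^2 .$$

Summing over these rows and taking expectations gives at most

$$(1-\varphi)^2\{1+o(1)\}v+\varphi^2R^2+\frac{C(R^2+v)}{n\tau^2}=\frac{R^2v}{R^2+v}+o(v).$$

**Part (c), lower bound.** Fix $1<\sigma^2<\kappa$, $0<w<w_1$ and $0<\varrho<1$. For one observation, let $y\in\{0,1\}^q$ indicate classes $2,\dots,K$. Let the first predictor be $X_1=w\mathbf 1^\top y+\sigma Z_1$, with $Z_1$ standard normal. Let $r$ be the residual from the population linear regression of $y$ on $(1,X_1)$. By the Sherman–Morrison formula, $\mathbb E(rr^\top)=\Gamma^{-1}$, where

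$$\Gamma={\rm Cov}(y)^{-1}+\frac{w^2}{\sigma^2}\mathbf 1\mathbf 1^\top={\rm diag}(\pi_2^{-1},\dots,\pi_K^{-1})+\Big(\frac1{\pi_1}+\frac{w^2}{\sigma^2}\Big)\mathbf 1\mathbf 1^\top .$$

For $B\in\mathbb R^{(p-1)\times q}$, generate the other predictors as $X_{-1}=\sigma^2Br+\sigma Z_{-1}$, with $Z_{-1}$ an independent standard normal vector. This is a model of the form (2.1). Reading off the coefficient of $X_{-1}$ in the log-likelihood ratios shows that the last $p-1$ rows of $\Theta^*$ equal $B$. As $\|B\|\to0$, we have $\|\Sigma-\sigma^2I\|_{\rm op}\to0$ and $\|\mu_k-\mu_1\|\to w$ for $k\ge2$. The model therefore belongs to $\mathcal P(s,R)$ whenever $\|B\|\le R$ and $\|B\|$ is small.

Put $\rho^2=\min\{\varrho R^2,v/(1-\varrho)\}$, which tends to zero. Give the rows of $B$ independent $N(0,\beta\Gamma)$ priors, with $\beta=\rho^2/\{(p-1){\rm tr}\,\Gamma\}$. Then $\|B\|/\rho\to1$ in probability and $\mathbb E\|B\|^4=O(\rho^4)$. Hence Lemma S2 applies with $\vartheta=B$.

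The residuals $r_1,\dots,r_n$ are observed, and the law of $(y,X_1)$ does not depend on $B$. Each row of $B$ thus has posterior covariance $(\beta^{-1}\Gamma^{-1}+\sigma^2\sum_ir_ir_i^\top)^{-1}$. Since the trace of the inverse is convex, the Bayes risk is at least

$$\frac{(p-1){\rm tr}\,\Gamma}{\beta^{-1}+n\sigma^2}\ge\Big\{\frac1{\varrho R^2}+\frac{1-\varrho}v+\frac{n\sigma^2}{(p-1){\rm tr}\,\Gamma}\Big\}^{-1}.$$

The left side is of order $\rho^2$, so the remainder in Lemma S2 is negligible. Let $n\to\infty$, and then let $\varrho\uparrow1$, $\sigma\downarrow1$ and $w\uparrow w_1$. The ratio of the right side to $(R^{-2}+v^{-1})^{-1}$ has lower limit at least one, which proves (3.6). ∎
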